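# Thureos: Trading Corrupted Gradients for Discarded Ones in Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training can be protected from Byzantine workers by giving each gradient task, or *file*, to $r$ workers and comparing their answers. The Aspis scheme does this with all $r$-subsets of $K$ workers. There, $q$ adversaries corrupt $\binom qr$ files if they attack indiscriminately, and about $2^{r-1}$ times as many if they collude to evade detection. We ask whether the server can avoid this extra corruption by discarding files, and how many it must discard. We determine the trade-off exactly. With $\alpha=q/K<1/2$ fixed and $K$ large, the optimal pairs (fraction corrupted, fraction corrupted or discarded), over all assignments and decoders, are
$$\big(x\alpha^r,\ (2^r-x)\alpha^r\big),\qquad 1\le x\le 2^{r-1}.$$
Our scheme, *Thureos*, attains each pair within a factor $1+\eta$ in polynomial time. It uses $O_r(\eta^{-2}\alpha^{1-r}\ln(1/\alpha))$ files per worker, in place of the $\binom{K-1}{r-1}$ of Aspis. This load is optimal in order for $\alpha\le1/4$ and small $\eta$. The scheme replaces clique finding with a balanced allocation of blame among workers who disagree.

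## 1 Introduction

In a common architecture for training large models, a *parameter server* (PS) splits each batch into files and asks workers to compute their gradients. Some workers may be *Byzantine* and return arbitrary vectors. If files are replicated, every lie told beside an honest worker leaves a trace: two workers disagree, so at least one is faulty.

Konstantinidis and Ramamoorthy [1] built Aspis on this observation. It assigns one file to each $r$-subset of workers and searches for a maximum clique of workers who agree. Their analysis produces two numbers. A weak attack, in which the adversaries lie everywhere, is detected and spoils only the $\binom qr$ files with no honest worker. A stronger attack, directed at $q$ selected honest workers, defeats detection and corrupts $\frac12\binom{2q}r$ files.

This count does not separate two kinds of failure. A file that the PS discards removes some samples from the batch. A false value that the PS accepts inserts a vector of the adversary's choice. It is therefore natural to ask: *can the PS keep corruption at the level of the weak attack under every attack, and at what price in discarded files?* Discarding every disputed file achieves that level, but can lose about a fraction $r\alpha$ of the batch. We show that the true price is of order $\alpha^r$, and we find its constant.

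### 1.1 Contributions

Call a file *lost* if it is corrupted or discarded. Let $\epsilon$ and $\lambda$ be the worst-case expected fractions of corrupted and lost files.

(i) For the subset assignment we find the optimal $(\epsilon,\lambda)$ trade-off for all $K$, $q$ and $r$. It is a line segment, and the corruption levels at its ends are the two numbers of [1]. No assignment does better (Theorems 1 and 2). The clique rule itself does not attain this trade-off: an attack on it exceeds the bound stated in [1, Theorem 1] (Example 1).

(ii) Our main result is that the whole segment can be approached in polynomial time at a load independent of $K$ (Theorems 3 and 4). The decoder at the end with no discards does not need to know $q$.

(iii) We determine the load needed to come within a factor $1+\eta$ of the segment, up to a factor depending only on $r$ (Theorem 5).

### 1.2 Related Work

One line of work combines *redundancy* with voting. DRACO [3] recovers the gradient exactly when $r\ge2q+1$. DETOX [4] and ByzShield [5] allow small $r$ and take a majority on each file, which leaves a worst-case corrupted fraction of order at least $\alpha^{(r+1)/2}$. Aspis [1] aims at order $\alpha^r$ by comparing workers across files. Its successor Aspis+ [2] reduces the load with block designs, but addresses randomly chosen adversaries with limited collusion. To our knowledge, the trade-off between corrupting and discarding has not been studied in this setting. Its counterpart for noisy channels goes back to Forney [6].

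A second line lets the PS perform *local computations* [7, 8, 9]. It achieves exact recovery with $r\ge q+1$. Here $r$ is fixed and the PS computes no gradients. Our first converse uses the two-sided attack of [1], which is related to the symmetrization attacks of [7].

A third line performs *detection on graphs*. Alon, Mossel and Pemantle [10] identify most corrupt nodes of an expander, and Huang, Pettie and Zhu [11] reduce the weights of suspects using fractional matchings. A folklore rule of this kind removes a maximal matching of disagreeing pairs. It confines all lost files to a set of $2q$ workers, so on a well-spread assignment it bounds both $\epsilon$ and $\lambda$ by about $(2\alpha)^r$. Thus the order $\alpha^r$ is easy to reach. The difficulty is to remove a factor of up to $2^r$ from $\epsilon$ while keeping $\lambda$ optimal.

We borrow several tools. Our blame vector is the equilibrium of the exchange economy on a graph studied by Wu and Zhang [12] and by Georgiadis, Iosifidis and Tassiulas [13]. Its reciprocity property is known from that work; its use for decoding appears to be new. Algorithm 2 adds a random stopping rule to minimum-degree peeling [14]. Our load bound finds a dense set of prescribed size in a sparse hypergraph. Räty and Tomon [15] obtain the optimal dependence on the degree for sets containing about half the vertices. We also need the optimal dependence on the size of the set, as in the extractor bounds of [16].

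## 2 Distributed Training Formulation

We consider one iteration, since the adversaries may change between iterations.

**Task assignment**: There is a set $\mathcal U$ of $K$ workers and a redundancy $2\le r\le K$. An *assignment* is a list of $f$ files, each identified with a tuple $F=(F_1,\dots,F_r)\in\mathcal U^r$. The positions of the tuple are its *slots*. A worker occupying several slots of a file sends one report, which counts for each of them. The *load* is the largest number of files of any worker. We write $n(S)$ for the number of files *inside* $S\subseteq\mathcal U$, meaning that all their workers belong to $S$. The *subset assignment* of [1] lists every $r$-subset once.

**Adversary model**: Each file has an arbitrary true gradient in $\mathbb R^d$. A set $A$ of at most $q$ workers is adversarial, where $1\le q<K/2$, and we put $\alpha=q/K$. Workers in $H=\mathcal U\setminus A$ report true gradients. The set $A$ and its reports are chosen with full knowledge of the assignment, the gradients and the decoding rule.

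**Decoding**: A file is *disputed* if its reports are not all equal. For each file, the decoder either outputs a vector or discards the file. It may use random numbers drawn after all reports arrive. We require that it accept the reports if no file at all is disputed, so that it loses nothing in the absence of an attack.

**Metrics**: A file is *corrupted* if the decoder outputs a vector other than its true gradient. It is *lost* if it is corrupted or discarded. We let $\epsilon$ and $\lambda$ be the suprema, over gradients and attacks, of the expected fractions of corrupted and lost files. Clearly $\epsilon\le\lambda$.

## 3 Task Assignment

A *box* is a product $B=S_1\times\dots\times S_r$ of sets of workers, called its *sides*. Let $n(B)$ be the number of files in $B$, and put
$$\mu(B)=f\prod_{i=1}^r\frac{|S_i|}{K},\qquad M=f\alpha^r.$$
For $0<\delta\le1$, an assignment is *$(q,\delta)$-spread* if
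$$\sqrt{n(B)}\le\sqrt{\mu(B)}+\delta\sqrt M\tag{1}$$
for every box whose sides have size at most $q$. Such boxes have $\mu(B)\le M$, so (1) gives
$$n(B)\le(1+\delta)^2M\qquad\text{and}\qquad n(B)\le\mu(B)+3\delta M.\tag{2}$$

Thureos can use any spread assignment. To obtain one, take a list in which every worker appears $m$ times, and make $r$ independent uniformly random shuffles of it. Slot $i$ of the $k$th file goes to the $k$th entry of the $i$th shuffle. There are $f=mK$ files and the load is at most $rm$.

**Lemma 1.** *If $m\ge2r\delta^{-2}\alpha^{1-r}\ln(e/\alpha)$, this assignment is $(q,\delta)$-spread with probability at least $1-(\alpha/e)^{rq}$.*

The assignment is drawn once and may be made public. All proofs are in the Appendix.

## 4 Adversarial Detection

The *conflict graph* joins two workers if they disagree on some common file. It is the complement of the agreement graph of [1]. Every edge has an endpoint in $A$.

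The slots of a disputed file split into *camps*, according to the vector reported. Workers in different camps of a file are adjacent in the conflict graph.

### 4.1 Optimal Adversarial Strategies

Two attacks limit every scheme. The adversaries may lie only on files that they hold exclusively. Or they may lie on all files inside a set of $2q$ workers, so that the PS cannot tell which half of the set is honest. Define
$$\epsilon_{\rm w}=\binom qr\Big/\binom Kr,\qquad \epsilon_{\rm o}=\frac12\binom{2q}r\Big/\binom Kr.$$

**Theorem 1.** *Every assignment and decoder satisfy*
$$\epsilon\ge\max_{|S|=q}\frac{n(S)}f\ge\epsilon_{\rm w},\qquad \epsilon+\lambda\ge\max_{|S|=2q}\frac{n(S)}f\ge2\epsilon_{\rm o}.$$

For the subset assignment, these are the only obstacles.

**Theorem 2.** *The subset assignment has a decoder with $\epsilon\le x$ and $\lambda\le y$ if and only if*
$$x\ge\epsilon_{\rm w},\qquad y\ge\epsilon_{\rm o},\qquad x+y\ge2\epsilon_{\rm o}.$$

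The decoders in the proof exclude only the workers with more than $q$ conflicts. Trusting a unique maximum clique is worse.

**Example 1.** In the subset assignment with $r\le2q-1$, let $q$ adversaries choose a set $D$ of $q-1$ honest workers. They report a common false vector on each of their files inside $A\cup D$, and the truth elsewhere. The conflicts form a complete bipartite graph between $A$ and $D$. The unique maximum clique of the agreement graph is then $\mathcal U\setminus D$, which contains $A$. Aspis declares this clique honest and accepts
$$\binom{2q-1}r-\binom{q-1}r$$
false values. For $r=3$ and $q=4$ this is $34$, whereas $\frac12\binom{2q}r=28$. The proof of [1, Theorem 1] treats the case in which detection is declared unsuccessful, and does not cover this one. Theorem 2 shows that the value stated there is attained by a different decoder.

When the load is constant and $q$ is large, no worker has more than $q$ conflicts. We therefore need another way to read the graph.

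### 4.2 Balanced Blame

Let every non-isolated worker $u$ divide one unit of *blame* among its neighbors in the conflict graph, sending $x_{uv}\ge0$ to $v$. Worker $v$ receives $\rho_v=\sum_ux_{uv}$. The PS computes an allocation minimizing $\sum_v\rho_v^2$; the workers take no part in this computation. Partition the workers into
$$L=\{v:\rho_v<1\},\qquad R=\{v:\rho_v=1\},\qquad C=\{v:\rho_v>1\}.$$

**Lemma 2.** *The blame vector has the following properties.*

1. *$\rho_u\rho_v\ge1$ for every conflict $uv$.*
2. *$\sum_{h\in H}\rho_h\le|A|$.*
3. *$|H\cap R|\le|A\cap R|$ and $|C|+|A\cap R|\le|A|$.*

Thus an adversary can have little blame only if every honest worker it contradicts has much. The total blame of the honest workers is at most $q$.

### 4.3 Decoding without Discards

Our first decoder chooses among the reports at random, favoring workers with little blame. By Lemma 2, all workers of a disputed file have positive blame.

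> **Algorithm 1: Blame-weighted selection.**
> 1. Compute the blame vector $\rho$.
> 2. Accept the report on each undisputed file.
> 3. For each disputed file $F$, choose slot $i$ with probability proportional to $\rho_{F_i}^{-r/2}$ and output its report.

The exponent $r/2$ makes the probability of corruption at most a product of the blames of the file's honest workers. Such products can be summed using Lemma 2.

**Theorem 3.** *For any assignment, the expected number of files corrupted under Algorithm 1 is at most $2^{r-1}\max_Bn(B)$, where $B$ ranges over boxes with sides of size at most $q$. In particular, on a $(q,\delta)$-spread assignment,*
$$\epsilon=\lambda\le(1+\delta)^2\,2^{r-1}\alpha^r.$$
*On the same assignment, this bound holds against any number $q'\ge q$ of adversaries, with $q'/K$ in place of $\alpha$.*

### 4.4 Decoding with Discards

To bring $\epsilon$ down to $\alpha^r$, the PS must almost never overrule an honest worker. Our second decoder rejects a camp only if it lies in a set of workers with more disputes than honest workers could plausibly have.

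A camp *lies in* $Z\subseteq\mathcal U$ if all its workers belong to $Z$. Let $\deg_Z(v)$ count the camps, over all disputed files, that lie in $Z$ and contain $v$. Define
$$b(z)=\frac f{K^r}\big((z+q)^r-z^r-q^r\big)=\frac f{K^r}\sum_{j=1}^{r-1}\binom rj z^jq^{r-j},$$
and let $b'$ be its derivative. In a random assignment, $b(z)$ is the expected number of files that mix $z$ given honest workers with $q$ given adversaries and involve nobody else.

> **Algorithm 2: Peeling with discards.**
> 1. Compute $\rho$ and set $Z=C$. Draw $\tau$ uniformly from $(0,1)$.
> 2. While $Z\ne\emptyset$, let $v\in Z$ minimize $\deg_Z(v)$, breaking ties by index. If $\deg_Z(v)\le b'(|Z|)/\tau$, remove $v$ from $Z$. Otherwise leave the loop.
> 3. Reject all camps lying in $Z$.
> 4. Accept the report on each undisputed file. If a disputed file has exactly one unrejected camp, output that camp's report. Discard all other files.

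**Theorem 4.** *On a $(q,\delta)$-spread assignment with $\delta\ge1/q$, Algorithm 2 satisfies*
$$\epsilon\le(1+6r2^r\delta)\,\alpha^r,\qquad\lambda\le(2^r-1+6r2^r\delta)\,\alpha^r.$$

### 4.5 Optimal Computation Load

Fix $r$ and $\alpha$, and let $K\to\infty$ with $q=\alpha K$ an integer. Theorem 1 gives $\epsilon\ge\alpha^r-o(1)$ and $\epsilon+\lambda\ge(2\alpha)^r-o(1)$ at every load. Thureos approaches these limits by tossing a biased coin to choose between its two algorithms.

**Theorem 5.** *For each $r\ge2$ there are constants $c_r,c_r',\eta_r>0$ with the following properties.*

*(a) Let $\alpha<1/2$, $0<\eta\le1$ and $q\ge6r2^r/\eta$. There is an assignment of load at most*
$$c_r'\,\eta^{-2}\alpha^{1-r}\ln(1/\alpha)$$
*that has, for every $x\in[1,2^{r-1}]$, a polynomial-time decoder with*
$$\epsilon\le(1+\eta)\,x\,\alpha^r,\qquad\lambda\le(1+\eta)(2^r-x)\,\alpha^r.$$

*(b) Let $\alpha\le1/4$ and $0<\eta\le\eta_r$, and let $K$ be large enough in terms of $r,\alpha,\eta$. Any assignment and decoder with $\epsilon+\lambda\le(1+\eta)(2\alpha)^r$ have load at least*
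$$c_r\,\eta^{-2}\alpha^{1-r}\ln(1/\alpha).$$

## 5 Distortion Fraction Evaluation

Table 1 evaluates Example 1 and Theorem 2 for a cluster size used in [1]. For instance, with four adversaries, discarding reduces the worst-case number of corrupted files from 28 to 4, while the number of lost files rises from 28 to 52.

**Table 1.** Numbers of files for the subset assignment with $(K,r,f)=(15,3,455)$.

| $q$ | Clique rule under Example 1: corrupted | No discards: corrupted | With discards: corrupted | With discards: lost |
|---|---|---|---|---|
| 3 | 10 | 10 | 1 | 19 |
| 4 | 34 | 28 | 4 | 52 |
| 5 | 80 | 60 | 10 | 110 |
| 6 | 155 | 110 | 20 | 200 |
| 7 | 266 | 182 | 35 | 329 |

Table 2 gives the limiting fractions for large clusters. The first two rows refer to the subset assignment, where they follow by counting files with a given number of adversaries.

**Table 2.** Fractions for $r=3$ as $K\to\infty$ and then $\eta\to0$.

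| Rule | $\epsilon$ | $\lambda$ |
|---|---|---|
| Majority on each file | $3\alpha^2-2\alpha^3$ | $3\alpha^2-2\alpha^3$ |
| Discard all disputed files | $\alpha^3$ | $1-(1-\alpha)^3$ |
| Aspis clique rule | $\ge7\alpha^3$ | $\ge8\alpha^3$ |
| Algorithm 1, constant load | $4\alpha^3$ | $4\alpha^3$ |
| Algorithm 2, constant load | $\alpha^3$ | $7\alpha^3$ |

## 6 Conclusions and Future Work

The two corruption levels found in Aspis are the ends of one exact trade-off. Between them, each corrupted file that the PS avoids costs one additional lost file. Neither the full subset assignment nor clique finding is needed to approach this trade-off.

Our guarantees hold in expectation over the PS's random choices, and our assignment is randomly constructed. Efficient deterministic versions with the same load would be of interest. The constants in Theorem 5 are far apart, and we have not run training experiments, so the loads that suffice in practice remain to be measured.

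## References

[1] K. Konstantinidis and A. Ramamoorthy. Aspis: Robust detection for distributed learning. arXiv:2108.02416, 2021.

[2] K. Konstantinidis, N. Vaswani and A. Ramamoorthy. Detection and mitigation of Byzantine attacks in distributed training. arXiv:2208.08085, 2022.

[3] L. Chen, H. Wang, Z. Charles and D. Papailiopoulos. DRACO: Byzantine-resilient distributed training via redundant gradients. *ICML*, 2018.

[4] S. Rajput, H. Wang, Z. Charles and D. Papailiopoulos. DETOX: A redundancy-based framework for faster and more robust gradient aggregation. *NeurIPS*, 2019.

[5] K. Konstantinidis and A. Ramamoorthy. ByzShield: An efficient and robust system for distributed training. *MLSys*, 2021.

[6] G. D. Forney. Exponential error bounds for erasure, list, and decision feedback schemes. *IEEE Trans. Inf. Theory*, 1968.

[7] C. Hofmeister, L. Maßny, E. Yaakobi and R. Bitar. Byzantine-resilient gradient coding through local gradient computations. *IEEE Trans. Inf. Theory*, 2025.

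[8] A. Rajesh, N. Karamchandani and V. M. Prabhakaran. Byzantine-resilient distributed computation via task replication and local computations. *ITW*, 2025.

[9] A. Wüllner, C. Hofmeister and L. Maßny. A unifying perspective on Byzantine-resilient gradient coding. arXiv:2612.48108.

[10] N. Alon, E. Mossel and R. Pemantle. Distributed corruption detection in networks. arXiv:1505.05637, 2015.

[11] S.-E. Huang, S. Pettie and L. Zhu. Byzantine agreement with optimal resilience via statistical fraud detection. arXiv:2206.15335, 2022.

[12] F. Wu and L. Zhang. Proportional response dynamics leads to market equilibrium. *STOC*, 2007.

[13] L. Georgiadis, G. Iosifidis and L. Tassiulas. Exchange of services in networks: Competition, cooperation, and fairness. *SIGMETRICS*, 2015.

[14] M. Charikar. Greedy approximation algorithms for finding dense components in a graph. *APPROX*, 2000.

[15] E. Räty and I. Tomon. Bisection width, discrepancy, and eigenvalues of hypergraphs. arXiv:2409.15140, 2024.

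[16] J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.*, 2000.

[17] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Math. Dokl.*, 1979.

[18] A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM J. Comput.*, 1997.

[19] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

[20] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.

[21] M. Denuit, J. Dhaene and C. Ribas. Does positive dependence between individual risks increase stop-loss premiums? *Insurance Math. Econom.*, 2001.

## A Appendix

In the upper bounds we assume $|A|=q$. This loses nothing, since we may add to $A$ workers who behave honestly.

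### A.1 Asymptotic Complexity

Finding all camps and conflicts takes $O(fr^2d)$ comparisons. The blame vector solves a convex quadratic program with small integer coefficients and $O(fr^2)$ variables, so it can be computed exactly in polynomial time [17]. Algorithm 1 then samples once per file, and Algorithm 2 removes at most $K$ workers. We describe sampling with exact real numbers; polynomially many bits make the resulting error exponentially small.

### A.2 Proof of Lemma 1

We use the Chernoff argument for negatively correlated indicators [18]. Fix a box $B$ with $\mu=\mu(B)>0$. Any $t$ specified files all belong to $B$ with probability
$$\prod_{i=1}^r\binom{m|S_i|}{t}\Big/\binom{mK}{t}\le(\mu/f)^t.$$
Expanding over sets of files gives $\mathbb E(1+z)^{n(B)}\le(1+z\mu/f)^f\le e^{z\mu}$ for $z\ge0$. For $y>\mu$, take $1+z=\sqrt{y/\mu}$. Markov's inequality and $\ln w\ge1-1/w$ give
$$\Pr[n(B)\ge y]\le\exp\Big(\sqrt{y\mu}-\mu-y\ln\sqrt{y/\mu}\Big)\le\exp\big(-(\sqrt y-\sqrt\mu)^2\big).$$
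So $B$ violates (1) with probability at most $e^{-\delta^2M}\le(\alpha/e)^{2rq}$. There are at most $\big(\sum_{i\le q}\binom Ki\big)^r\le(e/\alpha)^{rq}$ boxes to consider, and a union bound finishes the proof. ∎

### A.3 Proof of Theorem 1

Let $|S|=q$ and $A=S$. The adversaries report a common false vector on each file inside $S$, and the truth elsewhere. No file is disputed, so $n(S)$ files are corrupted.

Now let $|S|=2q$, split $S$ into sets $A_0,A_1$ of size $q$, and fix vectors $\mathbf g_0\ne\mathbf g_1$. Suppose the workers of $A_1$ report $\mathbf g_1$ on their files inside $S$, and all other reports are $\mathbf g_0$. These reports have two explanations:

- $A=A_1$, and every true gradient is $\mathbf g_0$.
- $A=A_0$, and the true gradient is $\mathbf g_1$ on files inside $S$ and $\mathbf g_0$ elsewhere.

Add the numbers of corrupted and lost files over both explanations, using the same random choices for the decoder. A discarded file inside $S$ is lost in both. Any other file inside $S$ is both corrupted and lost in at least one. Each contributes at least $2$, so $2f(\epsilon+\lambda)\ge2n(S)$.

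Finally, a uniformly random set of size $k$ contains a given file with probability at least $\binom kr/\binom Kr$. Taking $k=q$ and $k=2q$ gives the remaining inequalities. ∎

### A.4 Proof of Theorem 2

Necessity follows from Theorem 1 and $\lambda\ge\epsilon$. For sufficiency, we attain $(\epsilon_{\rm w},2\epsilon_{\rm o}-\epsilon_{\rm w})$ and $(\epsilon_{\rm o},\epsilon_{\rm o})$. A random choice between the two decoders then gives the segment joining these points. Call a worker a *survivor* if it has at most $q$ neighbors in the conflict graph. All honest workers survive.

*With discards.* If a file has survivors and they all agree, output their report. Otherwise discard it. Only the $\binom qr$ files inside $A$ can be corrupted.

We count the other lost files as in [1]. Each has a camp $J\subseteq A$ that reports a false value and contains a survivor, where $1\le|J|\le r-1$. The remaining workers of the file are common neighbors of $J$, and there are at most $q$ of those. The number of these files is therefore at most
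$$\sum_{j=1}^{r-1}\binom qj\binom q{r-j}=\binom{2q}r-2\binom qr.$$

*Without discards.* Output the report of a uniformly random survivor of the file, or any report if there is none. Suppose $s$ adversaries survive. Then $\binom{q-s}r$ files have no survivor.

For each surviving adversary $a$, choose a set $D_a$ of exactly $q$ honest workers that contains all its honest neighbors. It lies only on files inside $A\cup D_a$. The selection rule treats the $s+q$ survivors of this set symmetrically. Hence the expected number of files inside it on which $a$ is selected is $\big(\binom{2q}r-\binom{q-s}r\big)/(s+q)$. Summing over $a$ and adding the files with no survivor, the expected number corrupted is at most
$$\frac{s\binom{2q}r+q\binom{q-s}r}{s+q}\le\frac12\binom{2q}r,$$
where we used $\binom{q-s}r\le\frac{q-s}{2q}\binom{2q}r$. ∎

### A.5 Proof of Lemma 2

Isolated workers send and receive nothing. For any other worker $u$, let $m_u$ be the least blame among its neighbors. We minimize a convex function over a product of simplices, and its partial derivative in $x_{uv}$ is $2\rho_v$. So an allocation is optimal if and only if
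$$x_{uv}>0\ \Longrightarrow\ \rho_v=m_u.\tag{3}$$
By strict convexity in $\rho$, all optimal allocations have the same blame vector. Each $u$ sends a positive amount somewhere, so (3) gives $m_u>0$. Hence every non-isolated worker has positive blame.

Define the reversed allocation $x'_{vu}=x_{uv}/\rho_v$. Under it, each $v$ sends one unit, and $u$ receives $\rho'_u=\sum_vx_{uv}/\rho_v=1/m_u$. If $x'_{vu}>0$, then $\rho'_u=1/\rho_v$. Every neighbor $w$ of $v$ has $m_w\le\rho_v$, and so $\rho'_w\ge1/\rho_v$. Thus $x'$ satisfies (3) and is optimal. It follows that $\rho'=\rho$, that is, $\rho_um_u=1$. This proves property 1, with equality whenever $x_{uv}>0$.

Honest workers receive blame only from adversaries, which proves property 2.

By the equality case, $H\cap R$ receives blame only from $A\cap R$, and $H\cap C$ only from $A\cap L$. Each of these honest workers receives at least one unit. Therefore $|H\cap R|\le|A\cap R|$ and $|H\cap C|\le|A\cap L|$. Adding $|A\cap C|+|A\cap R|$ to both sides of the last inequality completes property 3. ∎

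### A.6 Proof of Theorem 3

Put $y(v)=1$ for $v\in A$ and $y(v)=\min\{\rho_v,2\}$ for $v\in H$. Let $F$ have $j$ adversarial slots. We claim that
$$\Pr[F\text{ is corrupted}]\le\frac jr\prod_{i:F_i\in H}y(F_i)=\frac1r\sum_{i=1}^r\mathbf 1_A(F_i)\prod_{k\ne i}y(F_k).\tag{4}$$
This is immediate if $j=r$ or if nobody lies on $F$. Otherwise $F$ is disputed. Let $t_1,\dots,t_{r-j}>0$ be the blames in its honest slots, and let $t$ be their minimum.

Every liar conflicts with every honest worker of $F$. By Lemma 2 its blame is at least $1/t$, so its weight is at most $t^{r/2}$. At most $j$ slots hold liars. Hence
$$\Pr[F\text{ is corrupted}]\le\frac{jt^{r/2}}{jt^{r/2}+\sum_it_i^{-r/2}}\le\frac j{j+\sum_it_i^{-r}}.$$
Suppose $c$ of the $t_i$ exceed $2$. Drop their terms from the last denominator, and write $j$ there as a sum of $j+c$ equal terms. There are now exactly $r$ terms, so the AM–GM inequality gives
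$$j+\sum_it_i^{-r}\ge r\Big(\frac j{j+c}\Big)^{(j+c)/r}\prod_{t_i\le2}t_i^{-1}\ge r\,2^{-c}\prod_{t_i\le2}t_i^{-1}.$$
The second step uses $j+c\le r$ and $1+c/j\le2^c$. This proves (4).

Consider the multilinear form $\Phi(z_1,\dots,z_r)=\sum_F\prod_iz_i(F_i)$ and the polytope
$$\mathcal P=\Big\{z\in[0,1]^{\mathcal U}:\sum_vz(v)\le q\Big\}.$$
The vertices of $\mathcal P$ are the indicators of sets of size at most $q$. So $\Phi\le\max_Bn(B)$ on $\mathcal P^r$. We have $\mathbf 1_A\in\mathcal P$, and $y/2\in\mathcal P$ by property 2 of Lemma 2. Summing (4) over all files gives the bound $2^{r-1}\max_Bn(B)$. The bound for spread assignments follows from (2).

Finally, if $q'\ge q$ and $|S|\le q'$, then $(q/q')\mathbf 1_S\in\mathcal P$. Thus boxes with sides of size at most $q'$ contain at most $(q'/q)^r(1+\delta)^2M$ files. Algorithm 1 does not use $q$, so the first bound applies with $q'$ and gives the last assertion. ∎

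### A.7 Proof of Theorem 4

Put $N=\sum_{j=1}^{r-1}j\binom rj=r(2^{r-1}-1)$ and $s=|A\cap R|$. By Lemma 2, $|C|+s\le q$. Call a camp *true* if it contains an honest worker. All slots of its file outside a true camp are adversarial.

Every lost file is of at least one of the following types.

1. It is inside $A$.
2. It has a rejected true camp.
3. It has an unrejected camp lying in $C$.
4. It has an honest worker and two camps that do not lie in $C$.

Indeed, a lost file of neither of the first two types has an unrejected true camp. It must then have a second unrejected camp and be discarded, so it is of type 3 or 4. This also shows that corrupted files are of type 1 or 2.

*Type 1.* By (2), there are at most $(1+3\delta)M$ such files.

*Type 2.* Let $Z$ be the final set, let $X=Z\cap H$, and put $\Delta=\sum_{v\in X}\deg_Z(v)$. At most $\Delta$ true camps are rejected.

For each nonempty proper subset $J$ of the slots and each $i\in J$, define a box $B_{J,i}$. It has side $X$ at $i$, side $Z$ at the other slots of $J$, and side $A$ elsewhere. There are $N$ such boxes, all with sides of size at most $q$, and
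$$\Delta\le\sum_{J,i}n(B_{J,i}),\qquad\sum_{J,i}\mu(B_{J,i})=|X|\,b'(|Z|).$$
The stopping rule gives $|X|\,b'(|Z|)\le\tau\Delta$. By (1) and the triangle inequality in $\mathbb R^N$,
$$\sqrt\Delta\le\sqrt{\tau\Delta}+\delta\sqrt{NM}.$$
Since $1-\sqrt\tau\ge(1-\tau)/2$, we obtain $\Delta\le4NM\delta^2/(1-\tau)^2$. Also $\Delta\le4NM$ by (2). Therefore
$$\mathbb E\Delta\le4NM\int_0^1\min\{1,\delta^2/u^2\}\,du\le8\delta NM.$$

*Type 3.* The order of removal does not depend on $\tau$. If peeling is continued until $Z$ is empty, let $d_z$ be the minimum degree when $|Z|=z$. That removal takes exactly $d_z$ camps out of $Z$, and the algorithm performs it only if $\tau d_z\le b'(z)$. Its expected contribution is thus at most $b'(z)$. As $b'$ is nondecreasing, the expected number of unrejected camps lying in $C$ is at most
$$\sum_{z=1}^{|C|}b'(z)\le b(|C|)+b'(q)=b(|C|)+\frac{NM}q\le b(|C|)+\delta NM.$$

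*Type 4.* The two camps contain workers $u_1,u_2$ of blame at most $1$. They conflict, so both have blame exactly $1$ and at least one is adversarial. Every other worker of the file conflicts with one of them, and so has blame at least $1$.

Thus the file is inside the union of $A\cap R$ and $C\cup(H\cap R)$, and it meets both sets. The first set has size $s$, and the second has size at most $q$ by Lemma 2. These files are covered by $2^r-2$ boxes whose values of $\mu$ sum to at most $b(s)$. By (2), there are at most $b(s)+3(2^r-2)\delta M$ of them.

The first two types give $f\epsilon\le M+(3+8N)\delta M$. The polynomial $b$ has nonnegative coefficients and no constant term, so
$$b(|C|)+b(s)\le b(q)=(2^r-2)M.$$
All four types together give
$$f\lambda\le(2^r-1)M+\big(3(2^r-1)+9N\big)\delta M.$$
Both coefficients of $\delta M$ are at most $6r2^r$. ∎

### A.8 Proof of Theorem 5

For part (a), apply Lemma 1 with $\delta=\eta/(6r2^r)$ and the least admissible integer $m$. Choose $w\in[0,1]$ with $x=w2^{r-1}+(1-w)$. Run Algorithm 1 with probability $w$ and Algorithm 2 otherwise. Theorems 3 and 4 give the stated bounds.

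Part (b) rests on the following lemma.

**Lemma 3.** *There are $\kappa,\kappa'>0$, depending only on $r$, with the following property. Let $k\ge1$ and $l$ be integers with $\beta=k/K\le1/2$ and $l\ge\kappa'\beta^{1-r}\ln(1/\beta)$. Every assignment of load at most $l$ has a set $S$ of $k$ workers with*
$$\frac{n(S)}f\ge\beta^r\left(1+\kappa\sqrt{\frac{\ln(1/\beta)}{l\beta^{r-1}}}\right)-\frac{r(rl+1)}{\beta\sqrt K}.$$

*Proof.* We use two known inequalities.

- Increasing bounded functions of independent real random variables have nonnegative covariance (Harris [19]).
- Let $\bar W$ be the average of $l$ independent Bernoulli($\pi$) variables. If $\pi,\theta\in(0,1/2]$ and $\theta^2\pi l\ge3$, then $\Pr[\bar W\ge(1+\theta)\pi]\ge e^{-9\theta^2\pi l}$ (Klein and Young [20]).

Put $\gamma=e^{-27}\beta$, and define $p\in[\beta/2,\beta]$ by $(1-p)(1-\gamma/2)=1-\beta$. Let
$$\pi=p^{r-1},\qquad\theta=\sqrt{\ln(1/\gamma)/(9\pi l)}.$$
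Then $\theta^2\pi l\ge3$, and $\theta\le1/2$ if $\kappa'$ is large enough. Hence
$$\Pr[\bar W\ge(1+\theta)\pi]\ge\gamma.\tag{5}$$

*Step 1: A random set.* We choose random seed workers, then add workers that complete unusually many files. Give each worker $v$ independent variables $\xi_v\sim\text{Bernoulli}(p)$, $\zeta_v\sim\text{Bernoulli}(1/2)$ and $\omega_v\sim\text{Uniform}(0,1)$.

Call a file *full* if its $r$ workers are distinct, and let $d_v\le l$ be the number of full files containing $v$. For such a file put $I_{F,v}=\prod_{u\in F\setminus\{v\}}\xi_u$, and let $X_v$ be the sum of these $d_v$ indicators. Let $T_v$ indicate the event $X_v+\omega_v>t_v$, where $t_v$ is chosen so that $\mathbb ET_v=\gamma$. Define
$$Y_v=\max\{\xi_v,\zeta_vT_v\},\qquad S=\{v:Y_v=1\}.$$
Each $Y_v$ is increasing in the underlying variables. The pair $(X_v,T_v)$ is independent of $(\xi_v,\zeta_v)$, so $\mathbb EY_v=\beta$.

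*Step 2: $Y_v$ is correlated with $X_v$.* Suppose $d_v\ge1$, and put $\bar X=X_v/d_v$. We first show that $\mathbb E\varphi(\bar X)\ge\mathbb E\varphi(\bar W)$ for every convex $\varphi$. This is a standard comparison for positively dependent sums [21].

Replace the indicators in $X_v$, one at a time, by independent copies. Suppose the current indicator is $I$ and the other terms sum to $V$. For convex $\psi$, the replacement decreases $\mathbb E\psi(I+V)$ by
$$\operatorname{Cov}\big(I,\psi(V+1)-\psi(V)\big),$$
which is nonnegative by Harris's inequality. We arrive at the average of $d_v$ independent Bernoulli($\pi$) variables. View them as the first $d_v$ of the variables defining $\bar W$. The conditional expectation of their average given $\bar W$ is $\bar W$, so Jensen's inequality completes the comparison.

Let $t=\lfloor t_v\rfloor/d_v$. Then $\bar X\ge t$ when $T_v=1$, and $\bar X\le t$ when $T_v=0$. By the comparison and (5),
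$$\mathbb E[T_v\bar X]=\gamma t+\mathbb E(\bar X-t)_+\ge\gamma t+\mathbb E(\bar W-t)_+\ge\gamma(1+\theta)\pi.$$
Since $\mathbb E\bar X=\pi$ and $Y_v=\xi_v+(1-\xi_v)\zeta_vT_v$, this gives
$$\operatorname{Cov}(Y_v,X_v)=\frac{1-p}2\operatorname{Cov}(T_v,X_v)\ge\frac{\gamma\theta\pi d_v}4.\tag{6}$$
This is also true when $d_v=0$.

*Step 3: Files inside $S$.* Fix a full file $F$ and a worker $v\in F$. Put $P=\prod_{u\in F\setminus\{v\}}Y_u$ and $\sigma=(\xi_u)_{u\in F\setminus\{v\}}$. The functions $a(\sigma)=\mathbb E[Y_v\mid\sigma]$ and $g(\sigma)=\mathbb E[P\mid\sigma]$ are increasing.

At the all-ones vector, $g=1$. Elsewhere $g\le1/2$, because a worker with $\xi_u=0$ enters $S$ only if $\zeta_u=1$. So $g-\frac12I_{F,v}$ is also increasing. Applying Harris's inequality first conditionally on $\sigma$, and then to functions of $\sigma$, gives
$$\operatorname{Cov}(Y_v,P)\ge\operatorname{Cov}(a,g)\ge\tfrac12\operatorname{Cov}(a,I_{F,v})=\tfrac12\operatorname{Cov}(Y_v,I_{F,v}).$$
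Harris's inequality also gives $\mathbb EP\ge\beta^{r-1}$. Therefore
$$\Pr[F\text{ is inside }S]\ge\beta^r+\tfrac12\operatorname{Cov}(Y_v,I_{F,v}).$$
Average this over the $\sum_vd_v$ pairs $(F,v)$ and use (6). The average probability for a full file is at least $\beta^r+\gamma\theta\pi/8$. Any other file has at most $r-1$ distinct workers, so it is inside $S$ with probability at least $\beta^{r-1}\ge2\beta^r$, which is larger still. Using $\pi\ge(\beta/2)^{r-1}$, we obtain
$$\frac{\mathbb E\,n(S)}f\ge\beta^r+\frac{\gamma\theta\pi}8\ge\beta^r\left(1+\kappa\sqrt{\frac{\ln(1/\beta)}{l\beta^{r-1}}}\right),\qquad\kappa=\frac{e^{-27}}{24\cdot2^{(r-1)/2}}.$$

*Step 4: Correcting the size.* The variable $Y_v$ depends only on the variables of $v$ and of workers sharing a file with it. So it is uncorrelated with all but at most $(rl+1)^2$ of the $Y_u$. Hence $\mathbb E|S|=k$ and $\operatorname{Var}|S|\le K(rl+1)^2$.

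If $|S|<k$, add arbitrary workers. If $|S|>k$, keep a uniformly random $k$-subset. In the latter case, a file inside $S$ ceases to be inside with probability at most $r(|S|-k)/k$. The expected fraction of files inside the set therefore decreases by at most
$$\frac rk\sqrt{\operatorname{Var}|S|}\le\frac{r(rl+1)}{\beta\sqrt K}.$$
Some outcome is at least as large as the expectation, which proves the lemma. ∎

To prove part (b), take $k=2q$, so that $\beta=2\alpha\le1/2$. Let
$$l^*=\Big(\frac\kappa{2\eta}\Big)^2\beta^{1-r}\ln(1/\beta).$$
If $\eta_r$ is small enough, then $l=\lfloor l^*\rfloor$ satisfies the hypothesis of Lemma 3. For any assignment of load at most $l^*$, Theorem 1 and Lemma 3 give
$$\epsilon+\lambda\ge(1+2\eta)\beta^r-\frac{r(rl^*+1)}{\beta\sqrt K}.$$
For large $K$ this exceeds $(1+\eta)\beta^r$. So the load must exceed $l^*$. Since $\ln(1/\beta)\ge\frac12\ln(1/\alpha)$ for $\alpha\le1/4$, part (b) follows. ∎
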